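\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\deq}{\stackrel{d}{=}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\med}{median}

\title[Learning Preferences from a Snapshot]{Learning Preferences from a Single Snapshot:\\ An Arcsine Law with Reinforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the model of Sadhukhan, Banerjee, Maulik and Roy, a user picks the first of two options with probability $h(r)$, where $r$ is that option's share of the intensity spent so far and $h$ is non-decreasing. They estimate $h$ from sequences of choices. We ask whether $h$ can be learned from one long-run share per user, without seeing any choice. We show that it can if the users are identical, $0<h<1$, and the intensities are i.i.d.\ with a regularly varying tail of exponent $\alpha\in(0,1)$. The share then converges in distribution, even for discontinuous $h$, to a law that extends Lamperti's generalized arcsine law. We characterize this law by a balance equation and show that it determines $\alpha$ and the values of $h$ at its continuity points, the latter through two explicit deconvolutions. For known $\alpha$ and Lipschitz $h$ bounded away from $0$ and $1$, the pointwise minimax rate from $N$ draws of the limit law is $N^{-1/(5-2\alpha)}$.
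\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Records of repeated choices often survive only as summaries. A streaming service may release the fraction of viewing time that each subscriber has given to a genre and withhold the viewing logs. A survey may ask households how their spending is divided between two brands, but cannot expect them to list their purchases in order. Such data describe a population at one moment. Reinforcement concerns the effect of earlier choices on later ones, so it is not clear that these data say anything about it.

Sadhukhan, Banerjee, Maulik and Roy \cite{SBMR} recently proposed a nonparametric model of reinforced choice, building on the urn model of \cite{LS} and the generalized elephant random walk of \cite{MRS}. Every choice has an intensity, such as a duration. The next choice is the first option with probability $h(R)$, where $R$ is the share of past intensity given to that option and the preference function $h$ is non-decreasing. From the complete histories of $N$ users, each of bounded length, they estimate $h$ at the rate $N^{-1/3}$. We ask whether $h$ can be learned when all that is known about each user is one share, recorded after a long time.

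For intensities with a finite mean, the limiting distribution of the share does not determine $h$. As in the urns of \cite{HLS}, if $h$ is continuous and has a single fixed point, then every share converges to that point (Proposition~\ref{prop}). We show that the answer is different for i.i.d.\ intensities whose tail is regularly varying with exponent $\alpha\in(0,1)$. For every non-decreasing $h:[0,1]\to(0,1)$, the share has a continuous limit law, which we characterize. This law determines $h$ at all its continuity points, by an explicit formula. For Lipschitz $h$ and known $\alpha$, the formula gives an estimator that attains the minimax rate $N^{-1/(5-2\alpha)}$ for samples from the limit law. As $\alpha\uparrow1$, the exponent approaches the one obtained in \cite{SBMR} from sequences of choices. The obvious alternative fails: even if the option in use at the moment of the snapshot is recorded, its regression on the share is, in the limit, the identity function, whatever $h$ may be.

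For constant $h$ there is no reinforcement, and the limit is the generalized arcsine law of Lamperti \cite{Lam}. That law has been studied through excursion theory \cite{BPY,PY}, as the mean of a Poisson--Dirichlet process \cite{JLP}, and as a model of ergodicity breaking \cite{BB}. In these works the choice of the next state does not depend on the accumulated occupation times. Urns with growing deterministic reinforcements are treated in \cite{Pem,Sid}, where the question is whether one color dominates. Closest to our dynamics are the $\Lambda$-Wright--Fisher processes, whose link to stable processes is described in \cite{Bir}. Cordero, Hummel and V\'echambre \cite{CHV} give conditions for such a process to have a stationary law on $(0,1)$, with frequency-dependent selection entering through a smooth drift. Here the nonlinearity decides the direction of the jumps and need not be continuous. Our convergence proof uses the median form of Siegmund duality \cite{Sie}, which appears in \cite{BLG,CHV}, and a splitting argument in the manner of Dubins and Freedman \cite{DF}. We are not aware of an earlier description of the limit law for a general preference function, or of earlier work on recovering that function from it.

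Section~\ref{sec2} gives the model and the estimator, and Section~\ref{sec3} states the results. Section~\ref{sec4} works out an example in closed form, and Section~\ref{sec5} lists what remains open. All proofs of the results of Section~\ref{sec3} are in Section~\ref{sec6}.

\section{Estimation of the Preference Function from a Snapshot}\label{sec2}

\subsection{Setup and The Model}
A user chooses repeatedly between options $c_1$ and $c_0$. The intensities $W_1,W_2,\ldots$ are i.i.d.\ and positive. Independently of them, let $V_1,V_2,\ldots$ be i.i.d.\ uniform on $(0,1)$. The indicator $U_t$ that the $t$-th choice is $c_1$ is defined by $U_1=\mathbf 1\{V_1\le q\}$, for some $q\in(0,1)$, and
\[
U_{t+1}=\mathbf 1\{V_{t+1}\le h(R_t)\},\qquad R_t=\frac{X_t}{S_t},\qquad X_t=\sum_{i=1}^tU_iW_i,\qquad S_t=\sum_{i=1}^tW_i .
\]
This is the model of \cite{SBMR} with i.i.d.\ intensities. As in the likelihood used there, $h(R_t)$ is the probability of choosing $c_1$ given the whole past.

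We think of the intensities as durations. By time $\tau>0$ the user has completed $T(\tau)=\max\{t\ge0:S_t\le\tau\}$ choices. The current option and the current share of $c_1$ are
\[
U(\tau)=U_{T(\tau)+1},\qquad \rho(\tau)=\frac1\tau\int_0^\tau U(s)\,ds .
\]
A \emph{snapshot} consists of the shares $\rho^{(1)},\ldots,\rho^{(N)}$ of $N$ independent and identical users at one large time $\tau$. Our aim is to estimate $h(r_0)$ for a given $r_0\in(0,1)$.

\subsection{Estimation Method}
We use the coordinate $\xi=\logit r=\log(r/(1-r))$ and write $\xi_0=\logit r_0$. Let $\alpha\in(0,1)$ be the tail exponent of the intensities. Let $Z$ be a random variable such that $e^{-Z}$ has the Beta$(\alpha,1-\alpha)$ distribution. Its density $k$, and the Fourier transform $\widetilde k(\omega)=\int e^{-i\omega z}k(z)\,dz$, are
\begin{equation}\label{eq:k}
k(z)=\frac{\sin\pi\alpha}{\pi}\,(e^z-1)^{-\alpha}\,\mathbf 1\{z>0\},\qquad
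\widetilde k(\omega)=\frac{\Gamma(\alpha+i\omega)}{\Gamma(\alpha)\Gamma(1+i\omega)} .
\end{equation}
The transform has no real zeros, and $|\widetilde k(\omega)|\asymp(1+|\omega|)^{\alpha-1}$. We put $\check k(z)=k(-z)$.

We shall see that the limiting log-odds of the share can be written both as $A+Z$ and as $B-Z$, with independent summands, and that the odds of $h$ equal $e^{\alpha\xi}$ times the ratio of the densities of $A$ and $B$. Recovering a density from observations with known additive noise is the classical deconvolution problem, for which kernel estimators and optimal rates go back to \cite{CH,Fan}. We apply the kernel method twice to the same sample.

Let $K$ be a smooth probability density supported in $[-1,1]$, let $\delta=N^{-1/(5-2\alpha)}$, and put $K_\delta(\xi)=\delta^{-1}K((\xi-\xi_0)/\delta)$. Define real Schwartz functions $\psi_\pm$ by $\widetilde\psi_\pm(\omega)=\widetilde K_\delta(\omega)/\widetilde k(\mp\omega)$, and give them the value $0$ at $\pm\infty$. The estimator is
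\begin{equation}\label{eq:est}
\hat h_N(r_0)=\frac{e^{\alpha\xi_0}M_+}{e^{\alpha\xi_0}M_++M_-},\qquad
M_\pm=\frac1N\max\Big\{1,\ \sum_{j=1}^N\psi_\pm\big(\logit\rho^{(j)}\big)\Big\}.
\end{equation}

\section{Theoretical Results}\label{sec3}

\begin{assumption}\label{a1}
The function $h:[0,1]\to(0,1)$ is non-decreasing.
\end{assumption}

\begin{assumption}\label{a2}
The tail $\Prob(W_1>w)$ is regularly varying at infinity with index $-\alpha$, where $0<\alpha<1$.
\end{assumption}

Assumption~\ref{a1} requires no continuity, so it allows step functions. Among monotone functions it excludes only those with $h(0)=0$ or $h(1)=1$, for which a user's first choice can fix all the later ones. We first record what happens when the mean intensity is finite.

\begin{proposition}\label{prop}
Let Assumption~\ref{a1} hold and let $\E W_1<\infty$. If $h$ is continuous and has a unique fixed point $r^*$, then $R_t\to r^*$ and $\rho(\tau)\to r^*$ almost surely.
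\end{proposition}

Let $\varphi(\lambda)=\E e^{-\lambda W_1}$, and define $d_n$ for $n\ge2$ by $n(1-\varphi(1/d_n))=1$. Let $(\sigma_s)_{s\ge0}$ be the stable subordinator with $\E e^{-\lambda\sigma_s}=e^{-s\lambda^\alpha}$.

\begin{theorem}\label{thm1}
Under Assumptions~\ref{a1} and \ref{a2}, as $\tau\to\infty$ and $n\to\infty$,
\[
(\rho(\tau),U(\tau))\dto(\rho,U),\qquad (R_n,S_n/d_n)\dto(R_*,\sigma_1).
\]
The limit laws depend only on $\alpha$ and $h$, and $\rho$ and $R_*$ have no atoms. Moreover,
\begin{equation}\label{eq:match}
\Prob(U=1\mid\rho)=\rho .
\end{equation}
\end{theorem}

For constant $h$, identity \eqref{eq:match} is known from excursion theory \cite{PY}. Its validity for all $h$ means that, in the limit, the current option adds no information about $h$ to the share. This does not conflict with \cite{SBMR}, where each choice is regressed on the share \emph{before} that choice began.

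Write $\mu_h$ for the law of $\rho$. To describe it, define the measure
\[
g_h(dr)=\Gamma(1+\alpha)\,\E\big[\sigma_1^{-\alpha};\,R_*\in dr\big].
\]
For a finite measure $g$ on $(0,1)$ and $x\in(0,1)$, put
\[
J_h^+g(x)=\int_{(0,x]}h(r)\Big(\frac{1-x}{x-r}\Big)^{\alpha}g(dr),\qquad
J_h^-g(x)=\int_{(x,1)}(1-h(r))\Big(\frac{x}{r-x}\Big)^{\alpha}g(dr),
\]
with values in $[0,\infty]$. These can be read as the rates at which the share jumps over $x$ upwards and downwards.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(i)] The images $a$ and $b$ under $\logit$ of the measures
\[
h(r)\,r^{-\alpha}g_h(dr)\qquad\text{and}\qquad(1-h(r))(1-r)^{-\alpha}g_h(dr)
\]
are probability measures. If $A\sim a$ and $B\sim b$ are independent of $Z$, then
\begin{equation}\label{eq:AB}
\logit\rho\ \deq\ A+Z\ \deq\ B-Z .
\end{equation}
\item[(ii)] The measure $g=g_h$ is a probability measure and solves the balance equation
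\begin{equation}\label{eq:bal}
J_h^+g(x)=J_h^-g(x)\quad\text{for almost every }x\in(0,1).
\end{equation}
The law $\mu_h$ has density $\dfrac{\sin\pi\alpha}{\pi}\,\dfrac{J_h^+g_h(x)}{x(1-x)}$.
\item[(iii)] No other probability measure on $(0,1)$ solves \eqref{eq:bal}.
\end{enumerate}
\end{theorem}

Passing from $h$ to $\mu_h$ thus requires solving an integral equation. The opposite direction is explicit.

\begin{theorem}\label{thm3}
Under Assumptions~\ref{a1} and \ref{a2}, the law $\mu_h$ determines $\alpha$, and it determines $h$ at all its continuity points in $(0,1)$. Specifically,
\[
\alpha=\lim_{x\downarrow0}\frac{\log\mu_h((0,x])}{\log x},\qquad
\widetilde a(\omega)=\frac{\E e^{-i\omega\logit\rho}}{\widetilde k(\omega)},\qquad
\widetilde b(\omega)=\frac{\E e^{-i\omega\logit\rho}}{\widetilde k(-\omega)},
\]
the measure $g_h$ charges every open subinterval of $(0,1)$, and
\begin{equation}\label{eq:inv}
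\frac{h(r)}{1-h(r)}=\Big(\frac r{1-r}\Big)^{\alpha}\,\frac{da}{db}(\logit r)\qquad\text{for $g_h$-almost every }r.
\end{equation}
The joint law of $(R_*,\sigma_1)$ determines $\mu_h$, and therefore identifies $h$ in the same sense.
\end{theorem}

The last statement covers a snapshot taken after a fixed large number of choices, provided that the total intensity is recorded along with the share.

For $\eta\in(0,1/2)$ and $\Lambda>0$, let $\cH=\cH(\eta,\Lambda)$ be the class of non-decreasing functions $h:[0,1]\to[\eta,1-\eta]$ with Lipschitz constant at most $\Lambda$.

\begin{theorem}\label{thm4}
Let Assumption~\ref{a2} hold with $\alpha$ known, and fix $r_0\in(0,1)$. Let $\rho^{(1)},\ldots,\rho^{(N)}$ be i.i.d.\ with law $\mu_h$. There are constants $c,C>0$, depending only on $\alpha,\eta,\Lambda,r_0$ and $K$, such that for all large $N$,
\[
cN^{-\frac1{5-2\alpha}}\le\inf_{\hat\theta}\sup_{h\in\cH}\E\big|\hat\theta-h(r_0)\big|\le\sup_{h\in\cH}\E\big|\hat h_N(r_0)-h(r_0)\big|\le CN^{-\frac1{5-2\alpha}},
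\]
where the infimum is over all estimators. If $\hat h_N(r_0)$ is computed instead from the shares at time $\tau$, then for each such $N$,
\[
\limsup_{\tau\to\infty}\ \sup_{h\in\cH}\E\big|\hat h_N(r_0)-h(r_0)\big|\le CN^{-\frac1{5-2\alpha}} .
\]
\end{theorem}

This is the rate of \cite{Fan} for deconvolving a Lipschitz density from noise of order $1-\alpha$, but the theorem does not follow from that theory. The smoothness and positivity of $a$ and $b$ have to be derived from \eqref{eq:bal}. In the lower bound, $a$ and $b$ have to be perturbed together, so that both identities in \eqref{eq:AB} survive and $h$ stays monotone.

\section{An Explicit Example}\label{sec4}

Let $\alpha=1/2$ and $p\in(0,1)$. Put $v_p(r)=p^2(1-r)+(1-p)^2r$, and consider the probability density $g_p(r)=\tfrac12p(1-p)v_p(r)^{-3/2}$. For the constant function $h\equiv p$, direct integration gives
\[
J_p^+g_p(x)=J_p^-g_p(x)=p(1-p)\sqrt{x(1-x)}\big/v_p(x).
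\]
Theorem~\ref{thm2} then yields Lamperti's law $\mu_p$, which is the arcsine law when $p=1/2$.

Now take $p>1/2$ and
\[
h=pf+(1-p)(1-f),\qquad f=\frac{g_p}{g_p+g_{1-p}} .
\]
Since $v_p$ decreases and $v_{1-p}$ increases, $h$ is strictly increasing. It has the form that \cite{SBMR} associate with a generalized elephant random walk. For $g=(g_p+g_{1-p})/2$ we have $2hg=pg_p+(1-p)g_{1-p}$ and $2(1-h)g=(1-p)g_p+pg_{1-p}$, so $g$ solves \eqref{eq:bal}. By Theorem~\ref{thm2}, the limiting share has density
\[
\frac{p(1-p)}{2\pi\sqrt{x(1-x)}}\Big(\frac1{v_p(x)}+\frac1{v_{1-p}(x)}\Big).
\]
This is also the limit for a population of memoryless users, half with $h\equiv p$ and half with $h\equiv1-p$. The assumption of identical users, which we take from \cite{SBMR}, therefore cannot be dropped.

\section{Conclusion}\label{sec5}

With regularly varying intensities of exponent $\alpha<1$, the long-run distribution of shares among identical users records their preference function. Several questions remain. We have not quantified how large $\tau$ must be in terms of $N$, and the lower bound in Theorem~\ref{thm4} is proved only for samples from the limit law. The case $\alpha=1$ is not covered. We do not know whether the law of $R_*$ alone determines $h$. It would also be useful to have a bandwidth-free estimator with likelihood ratio confidence sets, as in \cite{SBMR}.

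\section{Proofs of the Theoretical Results}\label{sec6}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\bar R=\limsup R_t$ and let $x\in(0,1]$ be rational. If $\bar R<x$ or $x=1$, then $U_t\le\mathbf 1\{V_t\le h(x)\}$ for all large $t$, so $\bar R\le h(x)$ by the strong law. By continuity $\bar R\le h(\bar R)$. As $h(r)<r$ for $r>r^*$, we get $\bar R\le r^*$. Similarly $\liminf R_t\ge r^*$. Finally, $\rho(\tau)$ lies between $R_{T(\tau)}$ and $R_{T(\tau)+1}$ once $T(\tau)\ge1$.
\end{proof}

\subsection{Duality and convergence}
Fix $\eta\in(0,1/2)$ with $\eta\le h\le1-\eta$. All preference functions below are non-decreasing and obey these bounds. Define
\[
\theta_h(v)=\begin{cases}-1,&v\le\eta,\\ \operatorname{Leb}\{r\in[0,1]:h(r)<v\},&\eta<v\le1-\eta,\\ 2,&v>1-\eta.\end{cases}
\]
By monotonicity, for $r\in[0,1]$,
\begin{equation}\label{eq:theta}
r>\theta_h(v)\ \Longrightarrow\ v\le h(r),\qquad r<\theta_h(v)\ \Longrightarrow\ v>h(r).
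\end{equation}
If $h_n\to h$ almost everywhere, then $\theta_{h_n}(v)\to\theta_h(v)$ for all but countably many $v$.

A \emph{partition of length $\ell$} is a finite or countable family $\cI$ of disjoint intervals $I=(l_I,l_I+w_I)\subset(0,\ell)$ of total length $\ell$. We call it \emph{rich} if $w_I>l_I>0$ for infinitely many $I$. We write $\cI_n\to\cI$ if the lengths converge and, for each $I\in\cI$, there are $I_n\in\cI_n$ whose endpoints converge to those of $I$.

Give the intervals i.i.d.\ marks $\Theta_I=\theta_h(V_I)$, with $V_I$ uniform, and define
\[
T_I(y)=\med\{y-w_I,\ \Theta_Il_I,\ y\},\qquad y\in\R .
\]
The map $T_I$ is non-decreasing and $1$-Lipschitz, and $y-w_I\le T_I(y)\le y$. For a finite $F\subset\cI$, let $D_F$ be the composition of the maps $T_I$, $I\in F$, the rightmost interval acting first. Writing $|F|$ for total length, we have
\begin{equation}\label{eq:D}
y-|F|\le D_F(y)\le y,\qquad \|D_{F'}-D_F\|_\infty\le|F'\setminus F|\quad\text{for }F\subset F'.
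\end{equation}
Hence $D_F$ is defined for every $F\subset\cI$ as a uniform limit. It is continuous and non-decreasing, and \eqref{eq:D} still holds. Put $D=D_{\cI}$.

If $\cI$ is finite, let $X(\cI,h)$ be the intensity given to $c_1$ by a user whose successive intensities and uniform variables are the $w_I$ and $V_I$, read from left to right.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(i)] If $\cI$ is finite, then for every $y$,
\begin{equation}\label{eq:dual}
D(y)<0\ \Longrightarrow\ X(\cI,h)>y,\qquad D(y)>0\ \Longrightarrow\ X(\cI,h)<y .
\end{equation}
\item[(ii)] If $\cI$ is rich, then $\Prob(D(y)=0)=0$ for every $y$. Almost surely $D$ has a unique zero, which we denote by $X(\cI,h)$. It lies in $(0,\ell)$, has no atoms and satisfies \eqref{eq:dual}.
\item[(iii)] Suppose that $\cI_n\to\cI$, where $\cI$ is rich and each $\cI_n$ is finite or rich. If $h_n\to h$ almost everywhere, then $X(\cI_n,h_n)\dto X(\cI,h)$.
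\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write the intervals as $I_t=(S_{t-1},S_t)$, $1\le t\le n$. Put $y_n=y$ and $y_{t-1}=T_{I_t}(y_t)$, so that $y_0=D(y)$. We claim that $X_{t-1}>y_{t-1}$ implies $X_t>y_t$. This is clear if $y_{t-1}=y_t$. Otherwise $y_{t-1}\ge\Theta_{I_t}S_{t-1}$, so $X_{t-1}>\Theta_{I_t}S_{t-1}$. This forces $t\ge2$ and, by \eqref{eq:theta}, $U_t=1$. Thus $X_t>y_{t-1}+W_t\ge y_t$.

Likewise, $X_{t-1}<y_{t-1}$ implies $X_t<y_t$. This is clear if $y_{t-1}=y_t-W_t$, and otherwise $y_{t-1}\le\Theta_{I_t}S_{t-1}$, which gives $U_t=0$. Since $X_0=0$, induction proves \eqref{eq:dual}.

(ii) Intervals with $w_I>l_I>0$ can accumulate only at $0$, so we can list them from right to left. Let $I$ be one of them, and let $y_I$ be the image of $y$ under the maps of all intervals to the right of $I$. If $y_I<w_I$ and $\Theta_I=-1$, then $T_I(y_I)<0$, and so $D(y)<0$. If $y_I\ge w_I$ and $\Theta_I=2$, then $T_I(y_I)>l_I$, and so $D(y)>0$ by \eqref{eq:D}. Given all marks to the right of $I$, the probability that one of these two cases occurs is $\eta$. Almost surely this happens for some $I$ in the list, so $\Prob(D(y)=0)=0$.

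Since $D(0)\le0\le D(\ell)$, the zero set of $D$ is a non-empty interval. Almost surely it avoids $\ell$ and all rationals, so it is a single point of $(0,\ell)$. The remaining claims follow at once.

(iii) Choose a finite $F\subset\cI$ with $|\cI\setminus F|<\varepsilon$, and let $F_n\subset\cI_n$ consist of the approximating intervals. For large $n$ these are distinct, have the same order, and satisfy $|\cI_n\setminus F_n|<\varepsilon$. The value $D_F(y)$ is a continuous function of finitely many endpoints and independent marks, so $D_{F_n}(y)\dto D_F(y)$. Letting $\varepsilon\downarrow0$ and using \eqref{eq:D}, we obtain $D_{\cI_n}(y)\dto D(y)$. By \eqref{eq:dual},
\[
\Prob(D_{\cI_n}(y)<0)\le\Prob(X(\cI_n,h_n)>y)\le\Prob(D_{\cI_n}(y)\le0).
\]
By (ii), both bounds tend to $\Prob(X(\cI,h)>y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We use the following classical facts. Under Assumption~\ref{a2}, $d_n$ is regularly varying with index $1/\alpha$, $n(1-\varphi(\lambda/d_n))\to\lambda^\alpha$, and $S_{\lfloor n\cdot\rfloor}/d_n\dto\sigma$ in the Skorokhod $J_1$ topology (see \cite{Res}). The process $\sigma$ is strictly increasing, is the sum of its jumps, and almost surely satisfies $\sigma_{\zeta-}<1<\sigma_\zeta$ at its first passage time $\zeta$ over $1$ (see \cite[Chapter III]{Ber}).

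Consider the partitions
\[
\cI^*=\{(\sigma_{s-},\sigma_s):s\le1\},\qquad \cI^-=\{(\sigma_{s-},\sigma_s):s<\zeta\},
\]
where $s$ runs over the jump times. The probability that $\sigma_s>2\sigma_{s-}$ for some $s\in(0,\varepsilon)$ is positive and, by scaling, does not depend on $\varepsilon$. By Blumenthal's zero--one law, such jumps almost surely occur at arbitrarily small times. So both partitions are rich.

By Skorokhod's representation we may assume that the $J_1$ convergence is almost sure. Then the partition of $(0,S_n/d_n)$ into the rescaled intensities converges to $\cI^*$. Rescaling the intensities does not change the choices. Applying Lemma~\ref{lem:dual}(iii) conditionally on the intensities gives the second convergence, with $R_*=X(\cI^*,h)/\sigma_1$.

Given $\tau_n\to\infty$, choose integers $j_n$ with $d_{j_n}\sim\tau_n$. In the same way, the partition of $(0,S_{T(\tau_n)}/\tau_n)$ converges to $\cI^-$, and so
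\[
\big(X_{T(\tau_n)}/\tau_n,\ S_{T(\tau_n)}/\tau_n,\ \theta_h(V_{T(\tau_n)+1})\big)\dto(X^-,\sigma_{\zeta-},\Theta).
\]
Here $X^-=X(\cI^-,h)$ and $\Theta$ is an independent mark. Given $\sigma$ and $\Theta$, the variable $X^-$ has no atoms, so $X^-\ne\Theta\sigma_{\zeta-}$ almost surely. By \eqref{eq:theta}, the first convergence holds with
\[
U=\mathbf 1\{X^->\Theta\sigma_{\zeta-}\},\qquad\rho=X^-+U(1-\sigma_{\zeta-}).
\]
These representations show that $\rho$ and $R_*$ have no atoms, and that the limits involve neither $q$ nor the law of $W_1$ beyond $\alpha$. Since Lemma~\ref{lem:dual}(iii) allows $h$ to vary, the same argument shows that if $h_n\to h$ almost everywhere and $\tau_n\to\infty$, then
\begin{equation}\label{eq:cont}
\text{the law of $\rho(\tau_n)$ under $h_n$ tends weakly to $\mu_h$,}\qquad g_{h_n}\to g_h\text{ weakly}.
\end{equation}
For the second statement, use the constant sequence of partitions $\cI^*$ and the identity
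\begin{equation}\label{eq:mass}
\Gamma(1+\alpha)\,\E\sigma_1^{-\alpha}=\int_0^\infty\E e^{-s^{1/\alpha}\sigma_1}\,ds=1 .
\end{equation}

It remains to prove \eqref{eq:match}. For $\lambda_1,\lambda_0>0$, put $\lambda(r)=\lambda_1r+\lambda_0(1-r)$ and $E_t=e^{-\lambda_1X_t-\lambda_0(S_t-X_t)}$. Let
\[
P_1=(1-\varphi(\lambda_1))\sum_{t\ge0}\E[U_{t+1}E_t],\qquad P_0=(1-\varphi(\lambda_0))\sum_{t\ge0}\E[(1-U_{t+1})E_t].
\]
The intensity $W_{t+1}$ is independent of $(U_{t+1},E_t)$. Summing $\E[E_t-E_{t+1}]$ over $t$, and integrating over each interval $[S_t,S_{t+1})$, we get respectively
\begin{equation}\label{eq:P}
P_1+P_0=1,\qquad P_1=\lambda_1\int_0^\infty\E\big[U(\tau)e^{-\tau\lambda(\rho(\tau))}\big]\,d\tau .
\end{equation}
Now replace $\lambda_i$ by $\lambda_i/d_n$ and let $n\to\infty$. The last expression in \eqref{eq:P} tends to $\E[\lambda_1U/\lambda(\rho)]$. On the other hand,
\[
\frac1n\sum_{t\ge0}\E[U_{t+1}E_t]\to\int_0^\infty\E\big[h(R_*)e^{-s^{1/\alpha}\sigma_1\lambda(R_*)}\big]ds=\int h(r)\lambda(r)^{-\alpha}g_h(dr)=:\Phi_1 .
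\]
Indeed, the term with $t=\lfloor ns\rfloor$ converges because $R_*$ avoids the discontinuities of $h$, and it is at most $\varphi(\min_i\lambda_i/d_n)^{\lfloor ns\rfloor}\le Ce^{-cs}$. Define $\Phi_0$ with $1-h$ in place of $h$, and treat $P_0$ in the same way. We obtain
\begin{equation}\label{eq:Phi}
\lambda_1^\alpha\Phi_1=\E\frac{\lambda_1U}{\lambda(\rho)},\qquad\lambda_0^\alpha\Phi_0=\E\frac{\lambda_0(1-U)}{\lambda(\rho)},\qquad\lambda_1^\alpha\Phi_1+\lambda_0^\alpha\Phi_0=1 .
\end{equation}
Taking $\lambda_0=1$ and $\lambda_1=1-z$ gives $\E[(U-\rho)/(1-z\rho)]=0$ for $0<z<1$. Hence $\E[(U-\rho)\rho^j]=0$ for all $j\ge0$, which proves \eqref{eq:match}.
\end{proof}

\subsection{The limit law and its inversion}

\begin{proof}[Proof of Theorem~\ref{thm2}(i) and (ii)]
By \eqref{eq:match}, we may replace $U$ by $\rho$ in \eqref{eq:Phi}. With $\lambda_1=1$ and $\lambda_0=z$, the first identity there becomes
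\[
\int(1+ze^{-\xi})^{-\alpha}a(d\xi)=\E\big(1+ze^{-\logit\rho}\big)^{-1},\qquad z>0 .
\]
Letting $z\downarrow0$ shows that $a$ is a probability measure. Euler's beta integral gives $(1+y)^{-\alpha}=\E(1+ye^{-Z})^{-1}$ for $y\ge0$, so the left side equals $\E(1+ze^{-A-Z})^{-1}$. Uniqueness of Stieltjes transforms gives $\logit\rho\deq A+Z$. The second identity in \eqref{eq:Phi}, with $\lambda_0=1$ and $\lambda_1=z$, gives the statements about $b$ and $B$.

By \eqref{eq:mass}, $g_h$ has mass one. For $r<x$ we have $e^{\logit x-\logit r}-1=(x-r)/(r(1-x))$. Together with \eqref{eq:k}, this gives, for almost every $x$,
\begin{equation}\label{eq:conv}
(k*a)(\logit x)=\frac{\sin\pi\alpha}{\pi}J_h^+g_h(x),\qquad(\check k*b)(\logit x)=\frac{\sin\pi\alpha}{\pi}J_h^-g_h(x).
\end{equation}
By \eqref{eq:AB}, both $k*a$ and $\check k*b$ are densities of $\logit\rho$. This proves (ii).
\end{proof}

Since $a$ and $b$ have mass one and $\eta\le h\le1-\eta$, we also have
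\begin{equation}\label{eq:mom}
\int r^{-\alpha}g_h(dr)\le1/\eta,\qquad\int(1-r)^{-\alpha}g_h(dr)\le1/\eta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The function $e^{\alpha z}\Prob(Z>z)$ is bounded on $\R$ and has a positive limit at $+\infty$. By \eqref{eq:mom}, $\E e^{-\alpha B}=\int(1-h)r^{-\alpha}dg_h$ is finite. By dominated convergence, $e^{-\alpha\xi}\Prob(B-Z<\xi)$ has a positive finite limit as $\xi\to-\infty$. This gives the formula for $\alpha$. The formulas for $\widetilde a$ and $\widetilde b$ follow from \eqref{eq:AB}, and \eqref{eq:inv} follows from the definitions of $a$ and $b$. These measures also determine $g_h$, whose image under $\logit$ is $r^\alpha a+(1-r)^\alpha b$.

Suppose that $g_h$ vanishes on an open interval. There $J_h^+g_h$ and $J_h^-g_h$ are continuous, and hence equal. The first is either strictly decreasing or identically zero, and the second is either strictly increasing or identically zero. So both vanish, which forces $g_h=0$, a contradiction. Therefore two preference functions with the same limit law agree on a dense set. Being monotone, they agree at every point of $(0,1)$ where either is continuous.

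The law of $(R_*,\sigma_1)$ determines $\alpha$ and $g_h$, and hence $\Phi_1+\Phi_0$. The last identity in \eqref{eq:Phi} then determines $\Phi_1$ for $\lambda_1\ne\lambda_0$. As in the preceding proof, $\Phi_1$ determines $\mu_h$.
\end{proof}

Both the uniqueness statement and Theorem~\ref{thm4} rely on the next lemma. From now on we identify measures with their densities.

\begin{lemma}\label{lem:reg}
There are $c,C,\nu>0$, depending only on $\alpha,\eta,\Lambda$, such that for every $h\in\cH$ the measures $a$ and $b$ have continuous densities with
\[
ce^{-\nu|\xi|}\le a(\xi),\,b(\xi)\le C,\qquad\xi\in\R .
\]
If $h$ is also affine, then $a$ and $b$ have bounded continuous derivatives.
\end{lemma}

\begin{proof}
Put $m=a+b$. Then $a=pm$ and $b=(1-p)m$, where
\begin{equation}\label{eq:p}
\logit p(\xi)=\logit h(r)-\alpha\xi,\qquad\xi=\logit r .
\end{equation}
Uniformly over $\cH$, the function $p$ is Lipschitz and $\min(p,1-p)\ge ce^{-\alpha|\xi|}$.

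\emph{Smoothness.} The identity $k*a=\check k*b$ gives, for every $s\in[0,1]$,
\begin{equation}\label{eq:freeze}
\big((1-s)\check k-sk\big)*m=(k+\check k)*\big((p-s)m\big).
\end{equation}
By Stirling's formula, $\widetilde k(\omega)\sim(i\omega)^{\alpha-1}/\Gamma(\alpha)$ as $|\omega|\to\infty$ in sectors around the real axis. For large real $|\omega|$ we thus have $|\operatorname{Im}\widetilde k(\omega)|\ge c|\omega|^{\alpha-1}$ and, by Cauchy's estimates, $|\widetilde k^{(l)}(\omega)|\le C_l|\omega|^{\alpha-1-l}$. The transform of $(1-s)\check k-sk$ has imaginary part $-\operatorname{Im}\widetilde k$. Hence, for large $|\omega|$, the ratio
\[
G_s(\omega)=\frac{\widetilde k(\omega)+\widetilde k(-\omega)}{(1-s)\widetilde k(-\omega)-s\widetilde k(\omega)}
\]
satisfies $|G_s^{(l)}(\omega)|\le C_l|\omega|^{-l}$, uniformly in $s$.

Take a Littlewood--Paley decomposition $m=m_*+\sum_{j\ge j_0}m_j$, with $j_0$ large and fixed. Here $\widetilde m_j(\omega)=\chi(2^{-j}\omega)\widetilde m(\omega)$ for a smooth $\chi$ supported in $\{1/2\le|\omega|\le2\}$, and $m_*$ is the convolution of $m$ with a fixed Schwartz function. Let $Q_{j,s}$ have transform $\chi(2^{-j}\omega)G_s(\omega)$. All its moments vanish, and $|Q_{j,s}(z)|\le C2^j(1+2^j|z|)^{-4}$. By \eqref{eq:freeze}, $m_j=Q_{j,s}*((p-s)m)$ for every $s$. At the point $\xi$ we choose $s=p(\xi)$:
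\begin{equation}\label{eq:mj}
m_j(\xi)=\int Q_{j,p(\xi)}(\xi-y)\,\big(p(y)-p(\xi)\big)\,m(dy).
\end{equation}
It follows that $|m_j|\le C2^{-j}\,\Psi_j*m$, where $\Psi_j(z)=2^j(1+2^j|z|)^{-3}$. Note that $\|\Psi_j\|_1\le C$ and $\|\Psi_j\|_2\le C2^{j/2}$.

We apply Young's inequality three times. Since $m(\R)=2$, we get $\|m_j\|_2\le C2^{-j/2}$, so $\|m\|_2\le C$. This gives $\|m_j\|_\infty\le C2^{-j/2}$, so $\|m\|_\infty\le C$. This in turn gives $\|m_j\|_\infty\le C2^{-j}$. Bernstein's inequality $\|m_j'\|_\infty\le C2^j\|m_j\|_\infty$ now shows that $m$ is H\"older continuous with exponent $\gamma=(1+\alpha)/2$. The same then holds for $a$ and $b$, with uniform constants.

If $h$ is affine, then $p''$ is bounded, so
\[
\big|(p(y)-p(\xi))m(y)-p'(\xi)m(\xi)(y-\xi)\big|\le C|y-\xi|^{1+\gamma}.
\]
The linear term contributes nothing to \eqref{eq:mj}. Thus $\|m_j\|_\infty\le C2^{-j(1+\gamma)}$ and $\sum_j\|m_j'\|_\infty<\infty$. This proves the last claim.

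\emph{Positivity.} For bounded $\gamma$-H\"older functions $a$ and $b$,
\begin{align*}
(k*a)'(\xi)&=\int_0^\infty|k'(z)|\big(a(\xi)-a(\xi-z)\big)\,dz,\\
(\check k*b)'(\xi)&=\int_0^\infty|k'(z)|\big(b(\xi+z)-b(\xi)\big)\,dz .
\end{align*}
For smooth functions this is integration by parts, and the general case follows by mollification because $\gamma>\alpha$. The two derivatives are equal. Splitting the integrals at $\varepsilon\le1$ gives
\[
m(\xi)k(\varepsilon)\ge\int_\varepsilon^\infty|k'(z)|\big(a(\xi-z)+b(\xi+z)\big)\,dz-C\varepsilon^{\gamma-\alpha}.
\]
By \eqref{eq:mom}, there is $L=L(\alpha,\eta)$ such that $g_h\{|\logit r|\le L\}\ge1/2$. Hence $\int_{-L}^L\min(a,b)\ge\eta/2$. Since $|k'(z)|\ge ce^{-\alpha z}$, the last integral is at least $ce^{-\alpha|\xi|}(\eta/2-2\varepsilon\|m\|_\infty)$. Choose $\varepsilon^{\gamma-\alpha}=c'e^{-\alpha|\xi|}$ with $c'$ small. As $k(\varepsilon)\le\varepsilon^{-\alpha}$, we obtain $m(\xi)\ge c\,\varepsilon^\alpha e^{-\alpha|\xi|}$. Together with the bound on $\min(p,1-p)$, this completes the proof.
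\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(iii)]
Let $g$ be a probability measure solving \eqref{eq:bal}. Let $u\le h$ be a Lipschitz preference function. By Lemma~\ref{lem:reg}, $g_u$ has a continuous density on $(0,1)$. So $J_u^+g_u$ and $J_u^-g_u$ are finite and continuous, and hence equal everywhere. We claim that
\[
\Delta(x):=g((0,x])-g_u((0,x])\le0\qquad\text{for all }x .
\]
Suppose not. The function $\Delta$ is upper semicontinuous and tends to $0$ at both endpoints, so it attains a positive maximum at some $x\in(0,1)$. Then $g\ge g_u$ on every interval $(r,x]$ or $[r,x]$, with strict inequality on $(0,x]$. Also $g\le g_u$ on every interval $(x,r)$ or $(x,r]$. The integrand of $J_h^+$ is non-decreasing in $r$ and bounded away from zero, and that of $J_h^-$ is non-increasing. Integrating over their level sets, and using $u\le h$, we find that at the point $x$,
\begin{equation}\label{eq:chain}
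J_h^-g\le J_h^-g_u\le J_u^-g_u=J_u^+g_u\le J_h^+g_u<J_h^+g .
\end{equation}
In particular $J_h^-g(x)$ is finite. Now average \eqref{eq:bal} over $(x,x+\varepsilon)$ and let $\varepsilon\downarrow0$. For $r>x$,
\[
\frac1\varepsilon\int_x^{x+\varepsilon}(r-y)^{-\alpha}\mathbf 1\{y<r\}\,dy\le C(r-x)^{-\alpha},
\]
so the average of $J_h^-g$ tends to $J_h^-g(x)$ by dominated convergence. By Fatou's lemma, the average of $J_h^+g$ has lower limit at least $J_h^+g(x)$. Thus $J_h^+g(x)\le J_h^-g(x)$, contradicting \eqref{eq:chain}.

Apply the claim to $u_n(r)=\inf_{s\in[0,1]}\{h(s)+n|r-s|\}$. These are Lipschitz preference functions below $h$ that converge to $h$ almost everywhere. Since $g_h$ has no atoms, \eqref{eq:cont} gives $g((0,x])\le g_h((0,x])$ for all $x$. Exchanging the roles of the two options gives the reverse inequality.
\end{proof}

\subsection{The minimax rate}

\begin{proof}[Proof of Theorem~\ref{thm4}]
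\emph{Upper bounds.} By construction, $\E\psi_\pm(\xi\pm Z)=K_\delta(\xi)$. So \eqref{eq:AB} gives
\[
\E\psi_+(\logit\rho)=\int K_\delta\,a=:\bar a,\qquad\E\psi_-(\logit\rho)=\int K_\delta\,b=:\bar b .
\]
By Lemma~\ref{lem:reg}, $\bar a,\bar b\ge c$, and the density $k*a$ of $\logit\rho$ is at most $C$. Plancherel's identity yields
\[
\operatorname{Var}\psi_\pm(\logit\rho)\le C\int|\widetilde K(\delta\omega)|^2(1+|\omega|)^{2-2\alpha}\,d\omega\le C\delta^{2\alpha-3}.
\]
Since $N^{-1}\delta^{2\alpha-3}=\delta^2$ and $N^{-1}\le\delta$, we get $\E|M_+-\bar a|+\E|M_--\bar b|\le C\delta$.

Let $H(x,y)=e^{\alpha\xi_0}x/(e^{\alpha\xi_0}x+y)$. This function is bounded on the positive quadrant and Lipschitz on $[c/2,\infty)^2$, so $\E|\hat h_N(r_0)-H(\bar a,\bar b)|\le C\delta$. Next, $H(\bar a,\bar b)=H(\bar p,1-\bar p)$, where $\bar p=\bar a/(\bar a+\bar b)$ is a weighted average of $p$ over $[\xi_0-\delta,\xi_0+\delta]$. By \eqref{eq:p}, $h(r_0)=H(p(\xi_0),1-p(\xi_0))$. As $p$ is Lipschitz, $|H(\bar a,\bar b)-h(r_0)|\le C\delta$. This proves the upper bound under $\mu_h$.

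For the shares at finite times, fix $N$ and take any $\tau_n\to\infty$ and $h_n\in\cH$. Along a subsequence, $h_n$ converges uniformly to some $h\in\cH$. The estimator \eqref{eq:est} is a bounded continuous function on $[0,1]^N$. By \eqref{eq:cont}, its risk along this subsequence converges to its risk under $\mu_h$. This proves the last assertion of the theorem.

\emph{Lower bound.} Let $h_0(r)=\frac12+\kappa(r-\frac12)$ with $\kappa=\frac12\min(\Lambda,1-2\eta)$, and let $a_0,b_0$ be the corresponding densities. With $\nu$ as in Lemma~\ref{lem:reg}, fix an integer $M\ge2\nu+1$ and the odd polynomial
\[
\Pi(s)=s\prod_{j=0}^M\big(s^2-(\alpha+j)^2\big),\qquad\text{of degree }n=2M+3 .
\]
For $z>0$, $k(z)$ is a series in the exponentials $e^{-(\alpha+j)z}$, $j\ge0$, and the differential operator $\Pi(\partial)$ annihilates those with $j\le M$. Hence
\begin{equation}\label{eq:Pik}
|\partial^l\Pi(\partial)k(z)|\le C\big(1+z^{-\alpha-n-l}\big)e^{-Mz},\qquad z>0,\quad l=0,1 .
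\end{equation}
Also, $z^{\alpha+n}\,\Pi(\partial)k(z)$ has a non-zero limit as $z\downarrow0$.

Let $v\ge0$ be smooth, non-zero and supported in $[1,2]$, and put $v_\delta(\xi)=v((\xi-\xi_0)/\delta)$. For a small $\varepsilon>0$, define
\[
\psi=\varepsilon\,\delta^{n+\alpha}\,\Pi(\partial)v_\delta,\qquad a_1=a_0+\check k*\psi,\qquad b_1=b_0+k*\psi .
\]
Then $\int\psi=0$ and $k*a_1=\check k*b_1$. We claim that, with $C$ independent of $\varepsilon$ and $\delta$,
\begin{equation}\label{eq:pert}
|\partial^l(a_1-a_0)(\xi)|+|\partial^l(b_1-b_0)(\xi)|\le C\varepsilon\,\delta^{1-l}e^{-M|\xi|},\qquad l=0,1 .
\end{equation}
If $|\xi-\xi_0|\le4\delta$, this follows from $\|\partial^l\psi\|_\infty\le C\varepsilon\delta^{\alpha-l}$ and $\int_0^{6\delta}k\le C\delta^{1-\alpha}$. Otherwise $\xi$ is at distance at least $2\delta$ from the support of $v_\delta$. We then move all derivatives onto $k$ and use \eqref{eq:Pik} together with $\int v_\delta=C\delta$.

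By \eqref{eq:pert} and Lemma~\ref{lem:reg}, $a_1$ and $b_1$ are positive for small $\varepsilon$. Define $h_1$ by
\[
\logit h_1(r)=\alpha\xi+\log\frac{a_1(\xi)}{b_1(\xi)}=\logit h_0(r)+\log\frac{a_1(\xi)}{a_0(\xi)}-\log\frac{b_1(\xi)}{b_0(\xi)},\qquad\xi=\logit r .
\]
The last two terms and their $\xi$-derivatives are bounded by $C\varepsilon e^{(2\nu-M)|\xi|}\le C\varepsilon e^{-|\xi|}$. Since $d\xi/dr\le4e^{|\xi|}$, we get $|h_1-h_0|+|h_1'-h_0'|\le C\varepsilon$ on $(0,1)$. We can therefore fix $\varepsilon$, independently of $N$, so that $h_1$ extends continuously to a member of $\cH$.

Let $g$ be the measure on $(0,1)$ whose image under $\logit$ is $r^\alpha a_1+(1-r)^\alpha b_1$. The computation that gave \eqref{eq:conv} shows that $g$ solves \eqref{eq:bal} for $h_1$. By Theorem~\ref{thm2}(iii), $g$ is a multiple of $g_{h_1}$, and the multiple is one because $\int a_1=1$. Consequently, under $h_i$ the density of $\logit\rho$ is $f_i=k*a_i$, for $i=0,1$.

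The two hypotheses are separated at $r_0$. Indeed, $b_1(\xi_0)=b_0(\xi_0)$ because $\psi$ is supported to the right of $\xi_0$, while for small $\delta$,
\[
|a_1(\xi_0)-a_0(\xi_0)|=\varepsilon\,\delta^{n+\alpha}\Big|\int_\delta^{2\delta}\big(\Pi(\partial)k\big)(z)\,v(z/\delta)\,dz\Big|\ge c\,\delta .
\]
Hence $|h_1(r_0)-h_0(r_0)|\ge c\delta$.

It remains to bound the divergence. As $k(z)\ge ce^{-\alpha z}$ for $z>0$, the two representations $f_0=k*a_0=\check k*b_0$ give $f_0(\xi)\ge ce^{-\alpha|\xi|}$. Therefore
\[
\chi^2(f_1,f_0)=\int\frac{(f_1-f_0)^2}{f_0}\le C\sum_{\beta=\pm\alpha/2}\big\|e^{\beta\xi}\,(k*\check k*\psi)\big\|_2^2 .
\]
Multiplication by $e^{\beta\xi}$ replaces $\omega$ by $\omega+i\beta$ in Fourier transforms. On these lines, \eqref{eq:k} shows that the transforms of $k$ and $\check k$ are $O((1+|\omega|)^{\alpha-1})$. The transform of $\psi$ is bounded there by $C\delta^{n+\alpha+1}(1+|\omega|)^n(1+\delta|\omega|)^{-n-1}$. By Plancherel's identity,
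\[
\chi^2(f_1,f_0)\le C\delta^{2n+2\alpha+2}\int\frac{(1+|\omega|)^{2n+4\alpha-4}}{(1+\delta|\omega|)^{2n+2}}\,d\omega\le C\delta^{5-2\alpha}=\frac CN .
\]
The $\chi^2$ divergence between the two $N$-fold product laws is thus at most $e^C$. By the two-point bound \cite[Theorem 2.2]{Tsy}, every test between two laws with $\chi^2$ divergence at most $x$ errs with probability at least $e^{-x}/4$ under one of them. So every estimator of $h(r_0)$ has risk at least $c\delta=cN^{-1/(5-2\alpha)}$ under $h_0$ or under $h_1$.
\end{proof}

\end{document}
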